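\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\begin{document}

\title{Regularity of equilibrium in hedonic markets with Student-type random coefficients.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a hedonic market with any number of attributes and quasi-linear payoffs, in which consumers and producers both choose a quality. Payoffs are affine in the agent's type and $C^4$ in the quality. Types follow multivariate Student laws with finite means, or laws from a wider class with the same convexity and tails. We prove that, on the set of \emph{exposed} qualities, the equilibrium price is unique up to a constant and of class $C^{2,\kappa}$ for every $\kappa<1$, and that the distribution of traded qualities has a positive H\"older density. All interior qualities are exposed as soon as the level, the slope and one curvature coefficient of the payoffs are random on both sides. No Ma--Trudinger--Wang condition is needed, and the non-random parts of the payoffs are arbitrary. An example with analytic data shows that the Hessian of the price and the density need not both be differentiable. The proof rests on a maximum principle for the volume of trade.
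\end{abstract}

\section{Introduction.}

\subsection{Main results.}

Since Rosen \cite{Ro}, hedonic markets have been analysed under the assumption that the price $p(z)$ is a twice differentiable function of the attributes $z$, and that a full range of qualities is traded. The gradient of $p$ then measures marginal willingness to pay, and market clearing is a second order equation \cite{EHN}. But these are assumptions on the outcome. The equilibrium whose existence was proved by Ekeland \cite{Ek} may leave whole regions of qualities untraded, and there the price is only confined to a bid-ask range. This paper derives Rosen's picture from assumptions on the primitives, for any number of attributes. We assume the following:

\begin{itemize}
\item A consumer of type $x$ values quality $z$ at $u_0(z)+x\cdot\phi_1(z)$, and a producer of type $y$ makes it at cost $v_0(z)-y\cdot\phi_2(z)$. All four functions are $C^4$.
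\item The laws of $x$ and $y$ are of \emph{Student type}. This covers all nondegenerate multivariate Student laws with more than one degree of freedom. The two laws need not have the same dimension or the same tails.
\item The qualities under study are \emph{exposed}. Roughly speaking, on each side of the market the random part of the payoff can have any slope at such a quality, and can single it out as the best choice.
\end{itemize}

We show that exposed qualities are traded with a positive, H\"older continuous density, so that there are neither gaps nor bunching among them. Their bid-ask range reduces to a point. Their price is $C^{2,\kappa}$ for every $\kappa<1$, and solves the market-clearing equation in the classical sense.

For instance, let $\phi_1=\phi_2=(1,z,\eps|z|^2)$. For $\eps=0$ we have the usual additive model, in which it may happen that no interior quality is traded. For every $\eps>0$, our conclusions hold throughout the interior, whatever the smooth functions $u_0$ and $v_0$. One additional random coefficient is enough.

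The main restriction is on the distribution of types. Our proof uses both the convexity and the polynomial tails of Student laws, and it does not cover Gaussian or bounded types.

\subsection{The literature.}

Existence and efficiency of multidimensional hedonic equilibria are due to Ekeland \cite{Ek} and to Chiappori, McCann and Nesheim \cite{CMN}, who related the problem to optimal transportation. Bajari and Benkard \cite{BB} give conditions under which the prices of traded goods are Lipschitz in the attributes.

To go further, one naturally turns to the regularity theory of optimal maps. It requires equal dimensions and the curvature condition of Ma, Trudinger and Wang \cite{MTW}, which Loeper \cite{Lo} showed to be necessary, and which Pass \cite{P2} has examined for hedonic surpluses. Without that condition one has partial regularity \cite{DF}. Between unequal dimensions, smooth data do not in general yield continuous maps \cite{P1}. We make no claim about the continuity of individual choices: our results concern the price and the aggregate volume.

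The closest work is by Chiappori, McCann and Pass \cite{CMP} and by McCann and Pass \cite{MP}. The latter express the density of demand as a nonlocal Monge--Amp\`ere operator applied to the price. These papers obtain smoothness for a single attribute under nestedness conditions, and \cite{MP} leaves second order regularity open for several attributes. In that work the distribution of qualities is given. In a hedonic market it is an unknown, which could vanish or be singular, and the equation sets two nonlocal operators equal to each other. It is neither convex nor concave, and for such equations even uniform ellipticity does not ensure that solutions are $C^2$ \cite{NV}.

Our proof borrows from two traditions. From economics we take the remark of Caplin and Nalebuff \cite{CN} that the Borell--Brascamp--Lieb inequality \cite{Bo,BL} turns convexity properties of the distribution of tastes into convexity properties of demand. From elliptic theory we take an observation of Collins \cite{Co}: for a smooth solution of a local equation of the form ``convex plus concave'', the concave part is a supersolution of the linearized equation. As in \cite{CY,Co}, we then find one scale at which the solution is almost quadratic, and conclude by a perturbation argument in the spirit of \cite{Sa,Se}. These results cannot be applied here. Our equation is nonlocal, the solution is not known to be smooth, and neither a bound on the Hessian nor ellipticity is available at the outset.

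\subsection{Structure of the paper.}

Section \ref{model} sets up the model. Section \ref{equil} states the results and gives two examples, and section \ref{open} lists open problems. The proofs are in the appendices.

Appendix \ref{A} contains a growth lemma for operators on a lattice. Appendix \ref{B} approximates the market by markets with finitely many qualities. Appendix \ref{C} is the heart of the paper. A negative power of the demand for a given quality is a convex function of the whole price schedule, and the same is true of supply. Comparing neighbouring qualities, we get one inequality from each side of the market. If each is weighted by the substitution rates of the \emph{other} side, the leading price terms cancel. What remains is a maximum principle for the volume of trade, from which we bound that volume from below. Appendix \ref{D} returns to the continuum.

\section{The model.\label{model}}

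\subsection{Standing assumptions.}

Qualities form a compact set $Z_0\subset\R^n$. We put $Z=Z_0\cup\{\varnothing\}$, where the isolated point $\varnothing$ stands for staying out of the market. Consumers have types $x\in\R^{d_1}$, producers have types $y\in\R^{d_2}$, and each agent trades at most one unit. Utilities and costs are:
\[
u(x,z)=u_0(z)+x\cdot\phi_1(z),\qquad v(y,z)=v_0(z)-y\cdot\phi_2(z).
\]
The functions $u_0,v_0,\phi_1,\phi_2$ are continuous on $Z_0$, of class $C^4$ in its interior, and vanish at $\varnothing$.

A \emph{Minkowski norm} is a positively $1$-homogeneous function $N$ which, away from the origin, is positive and smooth, with $D^2(N^2)$ positive definite. It need not be even. Its dual $N^*(\eta)=\max\{\eta\cdot X\mid N(X)=1\}$ is again a Minkowski norm, and $N^*(\nabla N)=1$.

We assume that the distributions $\mu$ and $\nu$ of consumers and producers are of \emph{Student type}:
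\[
d\mu=N_1(1,x)^{-d_1-\gamma_1}dx,\qquad d\nu=N_2(1,y)^{-d_2-\gamma_2}dy,
\]
where $N_i$ is a Minkowski norm on $\R^{1+d_i}$ and $\gamma_i>1$. These measures have finite masses, which may differ, and finite first moments.

If $N_i^2$ is a quadratic form, we get a multiple of the Student law with $\gamma_i$ degrees of freedom and arbitrary location and scatter. Such laws arise when the marginal utility of money is itself random. If a consumer maximizes $s(u_0-p)+g\cdot\phi_1$, with $g$ a centred Gaussian vector and $s^2$ an independent Gamma variable, then $x=g/s$ has a Student law.

\subsection{Exposed qualities.}

\begin{definition}
An interior point $z$ of $Z_0$ is \emph{exposed} if, for $i=1,2$:
\begin{itemize}
\item $D\phi_i(z)$ has rank $n$;
\item for some vector $x_i^*$, the function $x_i^*\cdot\phi_i$ attains its maximum over $Z$ at $z$ only, and has a negative definite Hessian there.
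\end{itemize}
The set of exposed qualities is denoted by $Z_*$.
\end{definition}

This set is open (see Appendix \ref{B}), and does not depend on $u_0$, $v_0$, $\mu$ or $\nu$. It is the whole interior of $Z_0$ if each $\phi_i$ is of one of the following kinds:
\begin{itemize}
\item The span of its components contains $1,z_1,\dots,z_n$ and $|z|^2$. Then $\bar z$ is exposed by the function $1-|z-\bar z|^2$.
\item It is an injective immersion into a sphere centred at $0$. Then $\bar z$ is exposed by $x_i^*=\phi_i(\bar z)$.
\end{itemize}

\subsection{Demand and supply.}

A \emph{price system} is a bounded Borel function $p:Z\to\R$ with $p(\varnothing)=0$. In the notation of \cite{Ek}, we set:
\begin{align*}
p^\sharp(x)&=\sup_{z\in Z}\{u(x,z)-p(z)\}, & p^{\sharp\sharp}(z)&=\sup_x\{u(x,z)-p^\sharp(x)\},\\
p^\flat(y)&=\inf_{z\in Z}\{v(y,z)-p(z)\}, & p^{\flat\flat}(z)&=\inf_y\{v(y,z)-p^\flat(y)\}.
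\end{align*}
The \emph{demand} $D(x)$ and the \emph{supply} $S(y)$ are the subsets of $Z$ where the extrema on the left are attained. We always have $p^{\sharp\sharp}\le p\le p^{\flat\flat}$, and $[p^{\sharp\sharp}(z),p^{\flat\flat}(z)]$ is the \emph{bid-ask range} of $z$.

\section{Equilibrium.\label{equil}}

\subsection{Definition of equilibrium.}

An \emph{allocation} is a pair of positive measures, $\alpha$ on $\R^{d_1}\times Z$ and $\beta$ on $\R^{d_2}\times Z$, whose first marginals are $\mu$ and $\nu$ and whose second marginals agree on $Z_0$. This common measure on $Z_0$ is the \emph{distribution of traded qualities}.

\begin{definition}
A price system and an allocation form an \emph{equilibrium} $(p,\alpha,\beta)$ if $z\in D(x)$ holds $\alpha$-almost everywhere and $z\in S(y)$ holds $\beta$-almost everywhere.
\end{definition}

\subsection{Main results.}

The first statement is a routine adaptation of \cite{Ek,CMN} to unbounded types.

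\begin{proposition}[Existence]\label{exist}
Equilibria exist whenever the standing assumptions hold.
\end{proposition}

The next two are our contribution.

\begin{theorem}[Regularity]\label{main}
Under the standing assumptions, let $(p,\alpha,\beta)$ be any equilibrium, and let $0<\kappa<1$. Then:
\begin{enumerate}
\item $p\in C^{2,\kappa}_{\rm loc}(Z_*)$;
\item on $Z_*$, the distribution of traded qualities has a density $\varrho\in C^{0,\kappa}_{\rm loc}(Z_*)$ which is everywhere positive;
\item at every $z\in Z_*$, with $J_i=\det(D\phi_i(z)^{T}D\phi_i(z))^{1/2}$, we have:
\begin{equation}\label{clear}
\begin{split}
\varrho(z)&=\int_{\{x\,\mid\, z\in D(x)\}}\frac{\det\big(D^2p(z)-D_z^2u(x,z)\big)}{J_1\,N_1(1,x)^{d_1+\gamma_1}}\,d\mathcal H^{d_1-n}\\
&=\int_{\{y\,\mid\, z\in S(y)\}}\frac{\det\big(D_z^2v(y,z)-D^2p(z)\big)}{J_2\,N_2(1,y)^{d_2+\gamma_2}}\,d\mathcal H^{d_2-n}.
\end{split}
\end{equation}
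\end{enumerate}
\end{theorem}

\begin{theorem}[No bid-ask range]\label{uniq}
Under the standing assumptions, every equilibrium price satisfies $p^{\sharp\sharp}=p=p^{\flat\flat}$ on $Z_*$. Any two equilibria have the same density $\varrho$ on $Z_*$, and their prices differ there by a single constant.
\end{theorem}

So the marginal price $Dp$ is a well-defined $C^1$ function on $Z_*$, the same in all equilibria. Every agent who trades an exposed quality satisfies Rosen's first and second order conditions.

\subsection{Example 1: qualities which are not exposed.}

Take $Z_0=[-1,1]$, $u_0(z)=z^4$, $v_0=0$ and $\phi_1=\phi_2=(1,z)$. No quality is exposed. A quality which is both demanded by $x$ and supplied by $y$ maximizes $u(x,\cdot)-v(y,\cdot)$, a strictly convex function. So nothing is traded in $(-1,1)$, although types are of Student type.

\subsection{Example 2: there is no further derivative.}

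Keep $Z_0,u_0,v_0$, but take $\phi_1=\phi_2=(1,z,z^2)$, and let $\mu=\nu$ be a standard Student law on $\R^3$. Now $Z_*=(-1,1)$. Equilibrium prices form a convex set (Appendix \ref{B}), so there is an even one. We claim that \emph{$p''$ and $\varrho$ are not both differentiable at $0$.}

Set $P_1=p-u_0$, $P_2=v_0-p$, and:
\[
a_i(z)=\inf_{z'\in Z_0\setminus\{z\}}r_i(z,z'),\qquad r_i(z,z')=2\,\frac{P_i(z')-P_i(z)-P_i'(z)(z'-z)}{(z'-z)^2}.
\]
An agent of side $i$ chooses $z$ when his random polynomial has, at $z$, a value at least $P_i(z)$, slope $P_i'(z)$, and second derivative $a\le a_i(z)$. So (\ref{clear}) reads:
\[
\varrho(z)=\int_{-\infty}^{a_i(z)}\big(P_i''(z)-a\big)\Psi_i(z,a)\,da,
\]
where $\Psi_i$ is positive, $C^1$ and even in $z$, with $\Psi_i+|\partial_z\Psi_i|\le C(1+|a|)^{-2-\gamma_i}$.

Since $P_1+P_2=-z^4$, we have $a_1(0)+a_2(0)\le-2<P_1''(0)+P_2''(0)$. Fix $i$ with $a_i(0)<P_i''(0)$. The infimum $a_i(0)$ is then approached at pairs of points $\pm z'$ which stay away from $0$, and:
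\[
\partial_zr_i(0,z')=-2\big(P_i''(0)-r_i(0,z')\big)/z'.
\]
Hence $a_i(z)\le a_i(0)-c|z|$ near $0$, with $c>0$. If the even function $p''$ is differentiable at $0$, we get $\varrho(z)\le\varrho(0)-c'|z|+o(|z|)$ with $c'>0$, and the claim follows.

\section{Open problems.\label{open}}

The first question is whether Theorem \ref{main} holds for Gaussian types. Our constants depend on the $\gamma_i$, so we cannot let them go to infinity. The main obstacle is the lower bound on trade, Proposition \ref{lower}.

The second concerns the convexity of the $N_i$, which enters only through Lemma \ref{convex}. In view of \cite{NV}, one may suspect that without it prices can fail to be $C^2$ when there are many attributes. We have no example.

Finally, we say nothing about the boundary of $Z_*$, or about payoffs which are not affine in the type.

\appendix

\section{Fundamentals of lattice operators.\label{A}}

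A \emph{step} is one of the $2n$ vectors of length $h$ in the lattice $h\mathbb Z^n$. We write $\delta_eF(z)=F(z+e)-F(z)$. We denote by $B_r(z)$ the open ball, and by $Q_r(z)$ the set of lattice points $z'$ with $|z'-z|_\infty<r$. The centre of $Q_r(z)$ is a lattice point, and centres are omitted when they are $0$.

We consider finite sums $LF(z)=\sum_eK(z,e)\,\delta_eF(z)$ with $K\ge0$. The function $F$ is defined on a finite set containing all the points involved. We say that $L$ is \emph{elliptic at scale $r$} if:
\[
K(z,e)\ge ch^{-2}\text{ for all steps }e,\qquad \sum_eK|e|^2\le C,\qquad \Big|\sum_eKe\Big|\le\frac Cr.
\]
It is then elliptic at all smaller scales. In this appendix, constants depend on $n,c,C$, and never on $h$ or $r$. The next lemma is of Krylov--Safonov type (see \cite{KT} for lattices). We prove it because the jumps $e$ may be long.

\begin{lemma}\label{growth}
For each $\vartheta>0$ there is $\eta\in(0,1)$ with the following property. Let $F\ge0$. Suppose that, on $B_{5\sqrt n\,r}$, the operator $L$ is elliptic at scale $r$ and $LF\le\eta r^{-2}$. If $F\ge1$ on at least a fraction $\vartheta$ of $Q_r$, then $F\ge\eta$ on $Q_r$.
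\end{lemma}

\begin{proof}
Assume instead that $LF\le r^{-2}$ and $\min_{Q_r}F\le1$. We show that $F>A^l$ on at most a fraction $(1-c)^l$ of $Q_r$, for some constant $A>1$. The lemma follows by applying this to $F/\eta$.

We first claim that, if $s\le r$ and $F\le1$ at some point with $|z|_\infty\le3s$, then $F\le A$ at $c(s/h)^n$ points of $Q_s$ at least. Only the inequality on $B_{4\sqrt n\,s}$ will be used. Set:
\[
\varphi(z)=A\big(\exp(-q|z|^2/s^2)-\exp(-16nq)\big).
\]
Apply $\exp(b)-1\ge b+\frac12(b^+)^2$ to $b=-q(2z\cdot e+|e|^2)/s^2$. If $z\neq0$, one of the steps has $b\ge qh|z|_\infty/s^2$. So on $B_{4\sqrt n\,s}$:
\[
L\varphi\ge A\exp(-q|z|^2/s^2)\,s^{-2}\big(cq^2|z|_\infty^2/s^2-Cq\big).
\]
Take $q$ large, and then $A$ large. For $a\in[-s,s]^n$, the function $F_a=F-\varphi+|z-a|^2/s^2$ has a negative minimum. At a minimum point $z$ we have $0\le F<\varphi\le A$, so $z\in B_{4\sqrt n\,s}$. Moreover $0\le LF_a\le Cs^{-2}-L\varphi$, which forces $z\in Q_s$.

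All increments of $F_a$ at $z$ are nonnegative and $LF_a\le Cs^{-2}$, so $0\le\delta_eF_a(z)\le Ch^2/s^2$ for each step $e$. Given $z$, this confines $a$ to a cube of side $Ch$. The claim follows.

Now let $G_l=\{z\in Q_r\mid F\le A^l\}$. For $z\in Q_r\setminus G_l$, let $2s$ be its distance to $G_l$ in the sup norm, and choose $z'$ with $z\in Q_s(z')\subset Q_r$. The claim, applied to $F/A^l$ around $z'$, yields $c(s/h)^n$ points of $G_{l+1}\setminus G_l$ in $Q_{2s}(z)$. By Vitali's covering lemma, $\#(G_{l+1}\setminus G_l)\ge c\,\#(Q_r\setminus G_l)$.
\end{proof}

\begin{corollary}\label{holder}
Suppose $|F(z)|\le1+|z|^2/r^2$ everywhere. On $Q_r$, let $L^\pm$ be elliptic at scale $r$, with $L^+F\ge-r^{-2}$ and $L^-F\le r^{-2}$. Then the oscillation of $F$ on $Q_s$ is at most $C(s/r)^c$ for all $s\le r$.
\end{corollary}

\begin{proof}
Let $\eta$ correspond to $\vartheta=1/2$, and let $r_l=A^{-l}r$ with $A$ large. We construct nested intervals $I_l\supset F(Q_{r_l})$ of length $O_l=2(1+n)(1-\eta/2)^l$.

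Given $I_0,\dots,I_l$, the distance from $F(z)$ to $I_l$ is at most $CO_l|z|^2/r_l^2$. One of the functions $(F-\min I_l)^+$ and $(\max I_l-F)^+$ is at least $O_l/2$ on half of $Q_{r_{l+1}}$. Its image under $L^-$ or $L^+$, respectively, is at most $CO_lr_l^{-2}\le\frac12\eta O_lr_{l+1}^{-2}$ on $B_{5\sqrt n\,r_{l+1}}$. Lemma \ref{growth} then provides $I_{l+1}$.
\end{proof}

\section{Finite markets, and some notations.\label{B}}

\subsection{Proof of Proposition \ref{exist}.}

Put $I(p)=\int p^\sharp d\mu-\int p^\flat d\nu$. For every price system and every allocation:
\begin{equation}\label{dual}
\int u\,d\alpha-\int v\,d\beta=\int(u-p)\,d\alpha-\int(v-p)\,d\beta\le I(p),
\end{equation}
with equality if and only if they form an equilibrium.

Let $Z_h\subset Z_0$ be finite sets which converge to $Z_0$ in the Hausdorff sense as $h\to0$, and consider the market restricted to $Z_h\cup\{\varnothing\}$. The functions $p^\sharp$ and $-p^\flat$ are nonnegative and uniformly Lipschitz. So $I(p)\le I(0)$ gives bounds on $p^\sharp(0)$ and $p^\flat(0)$, and hence on $p$. Thus $I$ has a minimizer $p_h$, and $|p_h|\le C$. The subdifferential of $I$ is the set of excess supplies, as in \cite[Appendix C]{Ek}, so there is an equilibrium $(p_h,\alpha_h,\beta_h)$.

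Along a subsequence, $p_h^\sharp\to U$ and $p_h^\flat\to V$ locally uniformly, and $(\alpha_h,\beta_h)$ converges weakly to an allocation $(\alpha,\beta)$. We have $U\ge0\ge V$, and $U(x)-V(y)\ge u(x,z)-v(y,z)$ for $z\in Z_0$. Since first moments are finite:
\[
\int u\,d\alpha-\int v\,d\beta=\int U\,d\mu-\int V\,d\nu.
\]
Define $p=\sup_x\{u(x,\cdot)-U(x)\}$ on $Z_0$. It is bounded, $p^\sharp\le U$ and $p^\flat\ge V$. By (\ref{dual}), both are equalities and $(p,\alpha,\beta)$ is an equilibrium.

It follows that equilibrium prices are the minimizers of the convex functional $I$, and that each of them supports every equilibrium allocation. If $q$ is one of them, then $\nabla q^\sharp(x)=\phi_1(z)=\nabla U(x)$ holds $\alpha$-almost everywhere. So $q^\sharp=U-c_1$, and likewise $q^\flat=V-c_2$. If there is any trade, then $c_1=c_2$, because both equal $q-p$ at almost every traded quality. In that case:
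\begin{equation}\label{const}
q^{\sharp\sharp}=p^{\sharp\sharp}+c_1,\qquad q^{\flat\flat}=p^{\flat\flat}+c_1.
\end{equation}

Finally, $\phi_1$ is constant on $D(x)$ whenever $p^\sharp$ is differentiable at $x$, and an exposed quality is determined by the value of $\phi_1$. So almost every consumer who demands an exposed quality demands nothing else. The same holds for producers, and in the finite markets.

\subsection{Coordinates on types.}

Exchanging $(u,p)$ with $(-v,-p)$ turns producers into consumers. We therefore give definitions and proofs for consumers, writing $\phi=\phi_1$, $d=d_1$ and $k=d+\gamma_1$.

Fix an exposed quality. By an affine change of variables, we may assume that it is $0$ and that both Hessians $D^2(x_i^*\cdot\phi_i)(0)$ are diagonal. Let $\bar r<1/2$ be small. From now on $c,C$ are positive constants which depend on the data and on this quality, but not on $h$.

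For $z\in B_{\bar r}$, choose a basis of $\ker D\phi(z)^T$ which is $C^3$ in $z$ and whose last vector $x^*(z)$ satisfies $x^*(0)=x_1^*$. We obtain affine coordinates $x=x_z(w)$, of class $C^3$ in $z$, with:
\[
w=(\xi,\theta,t)\in\R^n\times\R^{d-n-1}\times\R,\qquad \xi=D_zu(x,z),\qquad \partial x/\partial t=x^*(z).
\]
In these coordinates $\mu$ has density $f=f_z(w)=N_z(1,w)^{-k}$, where $N_z$ is $N_1$ composed with a linear isomorphism which is $C^3$ in $z$. With $\br w=1+|w|$, we have:
\[
c\br w^{-k}\le f\le C\br w^{-k},\qquad|\nabla_wf|\le Cf/\br w,\qquad|\nabla_zf|\le Cf.
\]

For an alternative $j\in Z_0\setminus\{z\}$, put $e_j=j-z$ and $\ell_j=|e_j|$. Put also $e_\varnothing=0$ and $\ell_\varnothing=1$. The gain from switching to $j$ is an affine function of $w$:
\begin{equation}\label{gain}
g_{z,j}(w)=u(x,j)-u(x,z)=\xi\cdot e_j+\ell_j^2\,b(z,j)\cdot(1,w).
\end{equation}
By Taylor's formula, $|b|\le C$, and $z\mapsto b(z,z+e)$ is bounded in $C^2$ uniformly for $|e|\le\bar r$. For fixed $j$, the coefficients of $g_{z,j}$ are also bounded in $C^2$. If $\bar r$ is small, then:
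\begin{equation}\label{q}
c\,\ell_j^2\le q_j:=-\partial_tg_{z,j}=x^*(z)\cdot(\phi(z)-\phi(j))\le C\ell_j^2.
\end{equation}
This follows from Taylor's formula for $j$ near $0$, and from compactness for the other $j$. In particular $Z_*$ is open.

We choose $Z_h$ to coincide with $h\mathbb Z^n$ in $B_{2\bar r}$, and we take $h$ small.

\section{Estimates in finite markets.\label{C}}

In this appendix $p=p_h$, the point $z\in B_{\bar r}$ belongs to the lattice, and $j$ runs over the other points of $Z_h\cup\{\varnothing\}$. Note that $\ell_j\ge h$. We write $g_j=g_{z,j}$.

\subsection{Cells.}

The \emph{cell} of $z$ is the polyhedron:
\[
\mathcal C(z)=\{w\mid g_j(w)\le p(j)-p(z)\text{ for all }j\}.
\]
By (\ref{q}) it has positive measure $m=m(z)$. Since the market clears, the producers' cell has the same measure. Let $R_i$ be the minimum of $\br w$ over the cell of side $i$, and set:
\[
\gamma=\min\{\gamma_1,\gamma_2\},\qquad\Lambda(z)=\big(m(z)/h^n\big)^{-1/\gamma}.
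\]
Thus $\Lambda$ is large where trade is thin.

\begin{lemma}\label{size}
We have $c\Lambda^{\gamma/\gamma_i}\le R_i\le C\Lambda$. For $A\ge\max\{R_1,R_2\}$, the set $\mathcal C(z)\cap\{\br w\le A\}$ has volume at most $Ch^nA^d$. There is a vector $\xi_1=\xi_1(z)$ with $|\xi_1|\le C\Lambda$ such that:
\begin{equation}\label{taylor}
|p(j)-p(z)-\xi_1\cdot e_j|\le C\Lambda\,\ell_j^2\quad\text{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
The smallest types in the two cells provide vectors $\xi_i$ with $|\xi_i|\le R_i$ and:
\[
\xi_1\cdot e_j-CR_1\ell_j^2\le p(j)-p(z)\le\xi_2\cdot e_j+CR_2\ell_j^2.
\]
Taking for $e_j$ the steps, we find that $|\xi-\xi_2|\le Ch(\br w+R_2)$ for all $w\in\mathcal C(z)$. This proves the volume bound. If $R_1\ge R_2$, summing over dyadic values of $A$ gives $m\le Ch^nR_1^{-\gamma_1}$, so that $R_1\le C\Lambda$. The case $R_2\ge R_1$ is symmetric. Now $|\xi_1-\xi_2|\le Ch\Lambda$, and (\ref{taylor}) follows.

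By (\ref{gain}) and (\ref{q}), the cell is stable under addition of the cone $\{|\xi|\le cht,\ |\theta|\le ct\}$. Add to its smallest point the part of that cone where $R_1\le t\le2R_1$. We get $m\ge ch^nR_1^{-\gamma_1}$, which is the lower bound on $R_1$.
\end{proof}

In particular $\Lambda\ge c$. We set $M_i=\Lambda^{1-\gamma/\gamma_i}$. One of these two numbers is $1$, and:
\[
M:=M_1M_2=\Lambda^{1-\varsigma},\qquad\varsigma=\gamma/\max\{\gamma_1,\gamma_2\}.
\]

\subsection{Substitution rates.}

Assign each facet of $\mathcal C(z)$ to one alternative $j$ whose constraint defines it, and call it $\mathcal F_j$. For the remaining $j$, the set $\mathcal F_j$ is empty. Define:
\[
K_j^1=\frac{\Lambda}{\gamma m}\int_{\mathcal F_j}\frac{f}{|\nabla g_j|}\,d\mathcal H^{d-1},
\]
and $K_j^2$ similarly for producers. We also write $K^i(z,e)$, or $K^i(e)$, for $K^i_{z+e}$.

\begin{lemma}\label{rates}
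For $i=1,2$, we have:
\begin{gather}
\sum_jK_j^i\ell_j^2+\Big|\sum_jK_j^ie_j\Big|\le CM_i,\label{mom}\\
\sum_jK_j^i\big(p(j)-p(z)\big)=(-1)^i\frac{\gamma_i}{\gamma}\Lambda+O(M_i),\label{euler}\\
K^i(e)\ge c\,\Lambda^{\gamma-\gamma_i}h^{-2}\quad\text{for all steps }e.\label{step}
\end{gather}
\end{lemma}

\begin{proof}
By the divergence theorem, $\sum_jK_j^1\nabla g_j=\frac{\Lambda}{\gamma m}\int_{\mathcal C(z)}\nabla f$. This has norm at most $C\Lambda/R_1\le CM_1$. Reading the $t$-component, and then the $\xi$-components, we get (\ref{mom}).

On $\mathcal F_j$ we have $p(j)-p(z)=\nabla g_j\cdot w+O(\ell_j^2)$. By homogeneity, $\dv(fw)=f\,(-\gamma_1+O(1/\br w))$. The divergence theorem now gives (\ref{euler}).

For (\ref{step}), let $-\lambda_1,\dots,-\lambda_n$ be the diagonal entries of $D^2(x_1^*\cdot\phi)(0)$, and let $A$ be a large constant. Consider the types with:
\[
|\theta|\le\Lambda,\qquad A\Lambda\le t\le2A\Lambda,\qquad\xi=\xi_1+th\eta,\quad|\eta|\le C.
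\]
By (\ref{gain}) and (\ref{taylor}), constraint $j$ reads $h\eta\cdot e_j\le q_j+O(A^{-1}+h)\ell_j^2$. It is slack unless $e_j=h\omega$ with $\omega\in\mathbb Z^n$ bounded, in which case it becomes:
\[
\eta\cdot\omega\le\tfrac12\sum_l\lambda_l\omega_l^2+O(A^{-1}+h+\bar r).
\]
Without the error term, these inequalities define the box $|\eta_l|\le\lambda_l/2$, and at the centre of each face only the corresponding step is binding. So, for $A$ large and $\bar r,h$ small, the facet of each step has a part of area at least $ch^{n-1}\Lambda^{d-1}$ on which $\br w\le C\Lambda$. There $f\ge c\Lambda^{-k}$ and $|\nabla g_j|\le Ch$, whence (\ref{step}).
\end{proof}

\subsection{The convexity inequality.}

Let $\rho$ be such that $B_{2\rho}(z)\subset B_{\bar r}$. Call $j$ \emph{near} if $\ell_j\le\rho$, and \emph{far} otherwise. To compare $z$ with $z+a$, we translate the near alternatives and leave the far ones in place. Relative prices then change by:
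\[
\pi_j(a)=\delta_ap(j)-\delta_ap(z)\ \ (j\text{ near}),\qquad\pi_j(a)=-\delta_ap(z)\ \ (j\text{ far}).
\]

\begin{lemma}\label{convex}
There are vectors $b_1,b_2$, depending on $z$, with $|b_i|\le C\rho^{-2}$, such that for all lattice vectors $|a|\le\rho^2$:
\[
E_i(a):=\big(1+b_i\cdot a+C\rho^{-4}|a|^2\big)\Lambda(z+a)-\Lambda(z)-(-1)^i\sum_jK_j^i\pi_j(a)\ \ge\ 0.
\]
\end{lemma}

This is a form of the Borell--Brascamp--Lieb inequality in which the density and the normals to the facets move with $a$. We prove it by transportation, in the manner of \cite{Mc,CNV}. We use the following facts from \cite{Mc}. Any probability density is sent onto any other by the gradient of a convex function. This map satisfies the Jacobian equation almost everywhere, and its pointwise divergence is at most its distributional divergence.

\begin{proof}
\emph{Step 1: the map.} Write $w=(w',t)$. By (\ref{q}), $\mathcal C(z)=\{t\ge G(w')\}$, with $G$ convex and piecewise affine. Likewise $\mathcal C(z+a)$ is an epigraph. We send $f_z/m(z)$ on the first cell onto $f_{z+a}/m(z+a)$ on the second by a map $T(w)=(T'(w'),T_t(w',t))$. Here $T'$ is the gradient of a convex function and matches the marginals in $w'$, while $T_t(w',\cdot)$ is the increasing $C^1$ map between the conditional laws.

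Let $g_j^a$ be $g_{z+a,j+a}$ if $j$ is near, and $g_{z+a,j}$ if $j$ is far. Define an affine map by:
\[
\Xi_j(w)=\big(w',\ t-(g_j^a-g_j)(w)/q_j\big),\qquad\text{so that}\quad g_j\circ\Xi_j=g_j^a.
\]
It makes sense for all real $|a|\le\rho^2$, and is the identity for $a=0$. By (\ref{q}), its determinant lies between $c$ and $C$, and the first two derivatives of its coefficients with respect to $a$ are $O(\rho^{-2})$. It sends the density $f_{z+a}$ to a density $\hat N_j(1,\cdot)^{-k}$, where $\hat N_j$ is $N_1$ composed with a linear isomorphism.

For almost every $w'$, the point $(w',G(w'))$ lies in a single facet $\mathcal F_j$. With this $j=j(w')$, set $\hat T=\Xi_j\circ T$ and $Y=\hat T-w=(Y',Y_t)$. Since $T(w)\in\mathcal C(z+a)$, we have $g_j(\hat T)\le p(j)-p(z)+\pi_j(a)$. Hence:
\begin{equation}\label{bdry}
\nabla g_j\cdot Y\le\pi_j(a)\quad\text{on }\mathcal F_j.
\end{equation}

\emph{Step 2: a pointwise inequality.} Let $\lambda=(m(z)/m(z+a))^{1/\gamma_1}$. The Jacobian equation reads:
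\[
\big(\hat N_j(1,\hat T)/N_z(1,w)\big)^k=\lambda^{\gamma_1}\det DT'\ \partial_t\hat T_t.
\]
Set $\Theta(w,a)=\hat N_j^*(\nabla N_z(1,w))$. This function does not depend on $T$. It equals $1$ at $a=0$, it lies between $c$ and $C$, and its first and second derivatives in $a$ are $O(\rho^{-2})$ and $O(\rho^{-4})$, uniformly in $w$.

Write $\dv Y=\tr DY'+\partial_tY_t$. Using Euler's identity, the definition of the dual norm, and the inequality between arithmetic and geometric means, we get:
\begin{align*}
k-\frac{\nabla f\cdot Y}{f}=k\,\frac{\nabla N_z(1,w)\cdot(1,\hat T)}{N_z(1,w)}
&\le k\,\Theta\,\big(\lambda^{\gamma_1}\det DT'\ \partial_t\hat T_t\big)^{1/k}\\
&\le\gamma_1\lambda\Theta^{k/\gamma_1}+d+\dv Y.
\end{align*}
In other words, $\gamma_1(1-\lambda\Theta^{k/\gamma_1})f\le\nabla f\cdot Y+f\dv Y$.

\emph{Step 3: integration.} Since $\gamma_1>1$, the function $f|Y|$ is integrable on $\mathcal C(z)$. For almost every $w'$, integrating $\partial_t(fY_t)$ over $t\ge G(w')$ gives the value of $-fY_t$ at $t=G(w')$. The marginal $\bar f(w')=\int_G^\infty f\,dt$ is positive and locally Lipschitz, and $|\nabla\bar f|/\bar f$ is bounded (for fixed $h$). So a cutoff argument gives $\int\bar f\,\tr DY'\le-\int\nabla\bar f\cdot Y'$. Adding the two, and using (\ref{bdry}):
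\begin{align*}
\int_{\mathcal C(z)}(\nabla f\cdot Y+f\dv Y)&\le\int\big[f\,(\nabla G\cdot Y'-Y_t)\big]_{t=G(w')}\,dw'\\
&=\sum_j\int_{\mathcal F_j}f\,\frac{\nabla g_j\cdot Y}{|\nabla g_j|}\le\frac{\gamma m}{\Lambda}\sum_jK_j^1\pi_j(a).
\end{align*}
Let $\bar\Theta(a)$ be the mean of $\Theta^{k/\gamma_1}$ for the probability $f/m$ on $\mathcal C(z)$. We have shown that $\lambda\bar\Theta\ge1-\frac{\gamma}{\gamma_1\Lambda}\sum_jK_j^1\pi_j(a)$. Bernoulli's inequality, with exponent $\gamma_1/\gamma\ge1$, turns this into:
\[
\bar\Theta(a)^{\gamma_1/\gamma}\,\Lambda(z+a)\ge\Lambda(z)-\sum_jK_j^1\pi_j(a).
\]
It remains to expand $\bar\Theta^{\gamma_1/\gamma}$ at $a=0$.
\end{proof}

\subsection{A maximum principle for the volume of trade.}

Put $K=K^1+K^2$ and $\bar\Lambda=\max_{|e|\le\rho}\Lambda(z+e)$, and define:
\begin{gather*}
LF=\sum_{|e|\le\rho}K(e)\,\delta_eF,\qquad\Gamma=\sum_{|e|\le\rho}K(e)\,(\delta_e\Lambda)^2,\\
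\mathcal E=\sum_{|a|\le\rho^2}\big(K^2(a)E_1(a)+K^1(a)E_2(a)\big)\ge0.
\end{gather*}
By (\ref{mom}), for $0<s\le\rho$:
\begin{equation}\label{trunc}
\sum_{\ell_j>s}K_j^i\le CM_is^{-2},\qquad\Big|\sum_{|e|\le s}K^i(e)\,e\Big|\le CM_is^{-1}.
\end{equation}

\begin{proposition}\label{sub}
$L(\Lambda^2)\ge2\Lambda\mathcal E+\frac12\Gamma-CM\rho^{-6}\bar\Lambda^2$.
\end{proposition}

\begin{proof}
Consider the price terms in $\mathcal E$. Those with $\ell_j\le\rho^2$ add up to:
\[
\sum_{|a|,|e|\le\rho^2}\big(K^2(a)K^1(e)-K^1(a)K^2(e)\big)\,\delta_a\delta_ep(z)=0.
\]
For $|z'-z|\le\rho$, formulas (\ref{taylor}), (\ref{mom}) and (\ref{trunc}) give:
\[
\Big|\sum_{|a|\le\rho^2}K^i(z,a)\,\delta_ap(z')\Big|\le CM_i\rho^{-2}\bar\Lambda.
\]
So, by (\ref{trunc}), the price terms with $\ell_j>\rho^2$ add up to $O(M_1M_2\rho^{-6}\bar\Lambda)$.

In the terms containing $b_i\cdot a$, write $\Lambda(z+a)=\Lambda(z)+\delta_a\Lambda$. Use (\ref{trunc}) for the first part, and the Cauchy--Schwarz inequality for the second. Finally, the jumps of length between $\rho^2$ and $\rho$ contribute $O(M\rho^{-4}\bar\Lambda)$ to $L\Lambda$. Altogether:
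\[
\mathcal E\le L\Lambda+C\rho^{-2}\sqrt{M\Gamma}+CM\rho^{-6}\bar\Lambda.
\]
Since $L(\Lambda^2)=2\Lambda L\Lambda+\Gamma$, the result follows from Young's inequality.
\end{proof}

\subsection{Trade is nowhere thin.}

\begin{proposition}\label{lower}
$\Lambda\le C$ on $B_{\bar r/2}$.
\end{proposition}

\begin{proof}
Let $z_*$ maximize $(\bar r-|z|)^{6/\varsigma}\Lambda(z)$ over the lattice points of $B_{\bar r}$. Put $\Lambda_*=\Lambda(z_*)$, $\rho=c_1(\bar r-|z_*|)$ and $r=c_2\rho^3$, where $c_1,c_2$ are small constants. On $B_{4\rho}(z_*)$ we have $\Lambda^2\le(1+C_1c_1)\Lambda_*^2\le2\Lambda_*^2$, with $C_1$ depending only on $\varsigma$. It is enough to show that $\Lambda_*^\varsigma\le C\rho^{-6}$.

Since $p$ is bounded, the cell contains the type $(0,0,Ch^{-2})$, and Lemma \ref{size} gives $\Lambda_*^\varsigma\le Ch^{-2}$. So we may assume $h\le r$.

\emph{Case 1: $\gamma_1\ne\gamma_2$.} Here the price itself serves as a barrier. By (\ref{euler}) and (\ref{trunc}):
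\[
Lp=\frac{\gamma_2-\gamma_1}{\gamma}\Lambda+O(M\rho^{-2}).
\]
Take a constant $c_3\neq0$, with the sign of $\gamma_2-\gamma_1$, such that $|c_3p|\le1/8$. Let $z$ maximize:
\[
\Lambda^2/\Lambda_*^2+c_3p-2|z-z_*|^2/\rho^2
\]
over $B_{2\rho}(z_*)$. Comparing with $z_*$, we find that $z\in B_\rho(z_*)$ and $\Lambda(z)^2\ge\frac34\Lambda_*^2$. Applying $L$ at $z$, and using Proposition \ref{sub}, we get $0\ge c\Lambda-CM\rho^{-6}$. Since $\Lambda/M=\Lambda^\varsigma$, this is the desired bound.

\emph{Case 2: $\gamma_1=\gamma_2$.} Now $M=\varsigma=1$, and $L$ is elliptic at scale $\rho$ by Lemma \ref{rates} and (\ref{trunc}). In the coordinates based at $z_*$, consider the consumers with:
\[
Ar^{-2}\le t\le2Ar^{-2},\qquad|\theta|\le ct,\qquad|\xi|\le crt.
\]
If $A$ is a large constant, they have $g_j<-2\sup|p|$ whenever $\ell_j\ge r$. So they all buy qualities in $Q_r(z_*)$. They occupy a volume of at least $cr^nr^{-2d}$.

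At a quality which one of them demands, $R_1\le Cr^{-2}$. By Lemma \ref{size}, $\Lambda$ and $R_2$ are then at most $Cr^{-2}$, and this quality attracts a volume of at most $Ch^nr^{-2d}$ of these consumers. Hence $\Lambda\le Cr^{-2}$ on a fraction $\vartheta$ of $Q_r(z_*)$, where $\vartheta>0$ does not depend on $c_1,c_2$.

Let $\eta$ be given by Lemma \ref{growth}, and let $F=2(1+C_1c_1-\Lambda^2/\Lambda_*^2)\ge0$. For $c_1,c_2$ small, we have $F(z_*)<\eta$, and $LF\le C\rho^{-6}\le\eta r^{-2}$ by Proposition \ref{sub}. So $F<1$ at one of the points just found. There $\Lambda_*\le2\Lambda\le Cr^{-2}\le C\rho^{-6}$.
\end{proof}

\subsection{Differences of the price.}

We now fix $\rho=\bar r/8$. On $B_{\bar r/4}$, the operator $L$ is elliptic at scale $1$. By (\ref{taylor}), the quotients $\delta_ap/h$, for $a$ a step, are bounded on $B_{\bar r/2}$. So is $\Delta_hp=h^{-2}\sum_a\delta_ap$, where the sum is over all steps.

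\begin{proposition}\label{diff}
The following hold on $B_{\bar r/4}$:
\begin{enumerate}
\item $L(\Lambda^2)\ge-C$ and $L(\Lambda^2+c_4\Delta_hp)\ge-C$, for some constant $c_4>0$.
\item For each step $a$, there are operators $L^\pm$, elliptic at scale $1$ and with jumps of length at most $\rho$, such that $L^+(\delta_ap/h)\ge-C$ and $L^-(\delta_ap/h)\le C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Summing $E_1(a)-E_2(a)$ over the steps, we obtain:
\[
L\Delta_hp=h^{-2}\sum_a\big(E_1(a)-E_2(a)-(b_1-b_2)\cdot a\ \delta_a\Lambda\big)+O(1).
\]
By (\ref{step}), this gives $|L\Delta_hp|\le C(\mathcal E+\sqrt\Gamma+1)$. The first statement then follows from Proposition \ref{sub}.

Next, add the inequality $E_1(a)\ge0$ at $z$ to the inequality $E_2(-a)\ge0$ at $z+a$. The terms in $\Lambda$ cancel up to $O(h)$, and the far alternatives contribute $O(h)$. We get $L^+(\delta_ap)\ge-Ch$, where $L^+$ has the kernel $K^1(z,e)+K^2(z+a,e)$. Exchanging the two sides gives $L^-$.
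\end{proof}

\section{Proof of Theorems \ref{main} and \ref{uniq}.\label{D}}

\subsection{Passing to the limit.}

Let $p$ be the equilibrium price constructed in Appendix \ref{B} from our markets $Z_h$. On $B_{\bar r/2}$, the expansion (\ref{taylor}) holds with $\Lambda\le C$. Comparing the expansions at two points shows that $\xi_1$ is uniformly Lipschitz. So, along a subsequence, $p_h$ and its difference quotients converge uniformly on $B_{\bar r/2}$ to a $C^{1,1}$ function $\bar p$ and its derivatives.

In the limit $u(x,z)-U(x)\le\bar p(z)\le v(y,z)-V(y)$ for all $x,y$. Since $R_i\le C$, both bounds are attained. Hence $\bar p=p^{\sharp\sharp}=p=p^{\flat\flat}$ on $B_{\bar r/2}$. There is trade, because $m\ge ch^n$, so (\ref{const}) applies. As our exposed quality was arbitrary, this proves the statements on prices in Theorem \ref{uniq}. It also shows that it suffices to prove Theorem \ref{main} for this $p$, near $0$.

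A consumer who demands $z\in B_{\bar r/2}$ has $\xi=Dp(z)$. Put $\tau=(\theta,t)$ and $x(z,\tau)=x_z(Dp(z),\tau)$, and define the slack of alternative $j\in Z\setminus\{z\}$ by:
\begin{equation}\label{slack}
s_j(z,\tau)=\frac{p(j)-p(z)-Dp(z)\cdot e_j}{\ell_j^2}-b(z,j)\cdot(1,Dp(z),\tau).
\end{equation}
Then $x(z,\tau)$ demands $z$ if and only if $\tau$ belongs to $\Sigma(z)=\{\inf_js_j(z,\cdot)\ge0\}$.

The map $(z,\tau)\mapsto x(z,\tau)$ is locally Lipschitz, and its Jacobian is found by differentiating $D_zu(x,z)=Dp(z)$. Almost every consumer who demands an exposed quality demands nothing else. So, by the area formula, in every equilibrium allocation the traded qualities have the density:
\begin{equation}\label{dens}
\varrho(z)=\int_{\Sigma(z)}\det\big(D^2p(z)-D_z^2u(x(z,\tau),z)\big)\,f_z(Dp(z),\tau)\,d\tau
\end{equation}
for almost every $z\in B_{\bar r/2}$. The matrix in (\ref{dens}) is nonnegative on $\Sigma(z)$. The corresponding formula holds for producers. These two formulas are (\ref{clear}) in our coordinates; compare \cite{MP}. This completes the proof of Theorem \ref{uniq}.

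We will use the following estimate. If a function $\psi(\tau)$ increases in $t$ with slope at least $c$, then, summing over dyadic shells:
\begin{equation}\label{layer}
\int_{\{|\psi|\le\delta\br\tau\}}\br\tau^{n-k}\,d\tau\le C\delta.
\end{equation}
By (\ref{q}), this applies to any infimum of slacks.

\subsection{One scale at which the price is almost quadratic.}

For $\bar z\in B_{\bar r/8}$ and $r_l=2^{-l}\bar r/4$, define:
\[
\omega_l=\min_P\ r_l^{-1}\sup_{B_{r_l}(\bar z)}|Dp-DP|,
\]
where $P$ runs over the polynomials of degree at most $2$. We have $\omega_l\le C$ and $\omega_{l+1}\le2\omega_l$.

\begin{lemma}\label{flat}
For every $\delta>0$ there is $l_0$ such that, for every $\bar z$, we have $\omega_l\le\delta$ for some $l\le l_0$.
\end{lemma}

\begin{proof}
Let $F$ be either of the two bounded functions in the first part of Proposition \ref{diff}. Centre all cubes at a lattice point closest to $\bar z$. Fix $\eps>0$, let $\eta$ correspond to $\vartheta=\eps$ in Lemma \ref{growth}, and let $\sigma_l=A^{-l}\bar r$ for $l\ge1$. Denote by $F_l$ the maximum of $F$ on $Q_{\sigma_l}$.

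If $A=A(\eps)$ is large, then on $B_{5\sqrt n\,\sigma_{l+1}}$:
\[
L\big((F_l-F)^+\big)\le C\sigma_l^{-2}\le\eps\eta\,\sigma_{l+1}^{-2}.
\]
So if $F\le F_l-\eps$ on a fraction $\eps$ of $Q_{\sigma_{l+1}}$, then $F_{l+1}\le F_l-\eps\eta$. This can happen for at most $C/(\eps\eta)$ values of $l$. Hence there is a radius $\sigma$, in a finite list which does not depend on $h$ or $\bar z$, such that both functions are within $C\eps$ of a constant in mean on $Q_\sigma$. The same is then true of $\Delta_hp_h$, and, by weak convergence, of $\Delta p$.

Rescale $p$ from $B_\sigma(\bar z)$ to the unit ball, subtracting an affine function. The rescaled functions are bounded in $C^{1,1}$. As $\eps\to0$, their $C^1$ limits have constant Laplacian, hence uniformly bounded third derivatives on $B_{1/2}$. The lemma follows by compactness.
\end{proof}

\subsection{From one scale to the next.}

Fix $\kappa\in(0,1)$, and set:
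\[
\Omega_l=\max\Big\{2^{-l\kappa},\ \max_{i\le l}2^{-(l-i)\kappa}\omega_i\Big\}.
\]

\begin{lemma}\label{improve}
There is $\eps_0>0$, independent of $\bar z$ and $l$, such that $\Omega_l\le\eps_0$ implies $\omega_{l+1}\le2^{-\kappa}\Omega_l$.
\end{lemma}

\begin{proof}
Suppose not. Take a sequence of counterexamples with $\eps=\Omega_l\to0$; we omit its index. Put $r=r_l$, so that $r\le\eps^{1/\kappa}=o(\eps)$. Let $P$ achieve $\omega_l$, with $P(\bar z)=p(\bar z)$. Its Hessian $H$ is bounded. Set:
\[
\zeta(X)=\frac{(p-P)(\bar z+rX)}{\eps r^2}.
\]
Comparing the optimal polynomials at successive scales, we get:
\begin{equation}\label{grow}
|D\zeta(X)|\le C\br X^{1+\kappa}\quad\text{for }|X|<2^l.
\end{equation}
We will show that a subsequence of $\zeta$ converges in $C^1_{\rm loc}$ to a polynomial of degree at most $2$. This gives $\omega_{l+1}=o(\eps)$, a contradiction.

\emph{Step 1: compactness.} For a step $a$, let $F=(\delta_ap_h-a\cdot DP)/(h\eps r)$. By Proposition \ref{diff}, $L^+F\ge-Cr^{-2}$ and $L^-F\le Cr^{-2}$. In view of (\ref{grow}), we may apply Corollary \ref{holder} to a fixed multiple of $F$, around any lattice point at distance $O(r)$ from $\bar z$, and then let $h\to0$. So the $D\zeta$ are locally equicontinuous, and we may assume that $\zeta\to\zeta_\infty$ in $C^1_{\rm loc}(\R^n)$.

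\emph{Step 2: freezing the distant alternatives.} Let $R\to\infty$ so slowly that $Rr\le\eps$ and $\eps R^2\to0$. Put $\bar s(z,\tau)=\inf\{s_j(z,\tau)\mid\ell_j\ge Rr\}$. We claim that, for $z-\bar z=O(r)$:
\begin{equation}\label{freeze}
|\bar s(z,\tau)-\bar s(\bar z,\tau)|\le\eps'\br\tau,\qquad\eps'=C(\eps R^{\kappa-1}+r)=o(\eps).
\end{equation}
For $Rr\le|e|\le\bar r/8$, compare $s_{z+e}(z,\tau)$ with $s_{\bar z+e}(\bar z,\tau)$. In (\ref{slack}), the polynomial $P$ contributes the same amount to both. By (\ref{grow}), the contributions of $\zeta$ differ by $O(\eps(|e|/r)^{\kappa-1})$. The last terms differ by $O(r\br\tau)$. For the remaining alternatives we keep $j$ fixed, and $s_j$ changes by $O(r\br\tau)$. This proves (\ref{freeze}).

Let $W(\tau)=H-D_z^2u(x(\bar z,\tau),\bar z)$, and let $\psi(\tau)$ be its smallest eigenvalue. It increases in $t$ with slope at least $c$. With $f=f_{\bar z}(Dp(\bar z),\tau)$, define:
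\[
\Sigma_0=\{\psi\ge0,\ \bar s(\bar z,\cdot)\ge0\},\quad\varrho_1=\int_{\Sigma_0}\det W\,f\,d\tau,\quad\mathcal A_1=\int_{\Sigma_0}{\rm cof}\,W\,f\,d\tau.
\]
Since $\Sigma_0$ contains $\{|\theta|\le1,\ t\ge C\}$, the eigenvalues of $\mathcal A_1$ lie between $c$ and $C$. Define $\varrho_2$ and $\mathcal A_2$ in the same way for producers.

\emph{Step 3: linearization.} Let $\varphi$ be a quadratic polynomial, with Hessian $\Phi$, such that $\zeta_\infty-\varphi$ has a strict local minimum at $X_0$. By Jensen's lemma \cite[Lemma A.3]{CIL}, the points where arbitrarily small linear perturbations of $\zeta-\varphi$ attain their minimum, over a fixed small ball around $X_0$, form a set of positive measure. So we can choose such points $X\to X_0$ for which, at $z=\bar z+rX$, the price is twice differentiable and (\ref{dens}) holds on both sides of the market.

We have $D^2p(z)\ge H+\eps\Phi$. For $|X'|\le R$ we also have:
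\[
\zeta(X+X')-\zeta(X)-D\zeta(X)\cdot X'\ge-CR^\kappa|X'|^2.
\]
This follows from minimality when $X'$ is small, and from (\ref{grow}) otherwise. Therefore $s_j(z,\tau)\ge\psi(\tau)-C\eps R^\kappa\br\tau$ whenever $\ell_j\le Rr$. Together with (\ref{freeze}), this shows that $\Sigma(z)$ contains:
\[
\Sigma_-=\{\psi\ge C\eps R^\kappa\br\tau,\ \ \bar s(\bar z,\cdot)\ge\eps'\br\tau\}.
\]
On $\Sigma_-$, the matrix in (\ref{dens}) is at least $W+\eps\Phi-Cr\br\tau\,{\rm Id}$, which is nonnegative. The density there is $(1+O(r))f$.

The sets $\Sigma_-$ and $\Sigma_0$ differ only within two layers. By (\ref{layer}), the layer $|\bar s|\le\eps'\br\tau$ contributes $o(\eps)$ to the integrals. On the layer $|\psi|\le C\eps R^\kappa\br\tau$, the determinant is $O(\eps R^\kappa\br\tau^n)$, so it contributes $O(\eps^2R^{2\kappa})=o(\eps)$. Expanding the determinant, we obtain:
\begin{equation}\label{lin}
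\varrho(z)\ge\varrho_1+\eps\tr(\mathcal A_1\Phi)+o(\eps).
\end{equation}

Suppose instead that $X_0$ is a strict local maximum, and choose $z$ accordingly. On $\Sigma(z)$, the matrix in (\ref{dens}) now lies between $0$ and $W+\eps\Phi+Cr\br\tau\,{\rm Id}$. So $\Sigma(z)$ is contained in $\{\psi\ge-C\eps\br\tau,\ \bar s(\bar z,\cdot)\ge-\eps'\br\tau\}$, hence in the union of $\Sigma_-$ and the two layers. The same computation gives (\ref{lin}) with the inequality reversed.

\emph{Step 4: the limit equation.} For producers, $p$ is replaced by $-p$. So at a strict local minimum we have both (\ref{lin}) and $\varrho(z)\le\varrho_2-\eps\tr(\mathcal A_2\Phi)+o(\eps)$. Hence:
\[
\tr\big((\mathcal A_1+\mathcal A_2)\Phi\big)\le\frac{\varrho_2-\varrho_1}{\eps}+o(1),
\]
and the opposite inequality holds at a strict local maximum.

Both situations occur for suitable $\varphi$, so $(\varrho_2-\varrho_1)/\eps$ is bounded. Along a subsequence it converges, and $\mathcal A_1+\mathcal A_2$ tends to a positive definite matrix $\mathcal A$. Then $\tr(\mathcal AD^2\zeta_\infty)$ is constant on $\R^n$ in the viscosity sense, hence in the classical sense. By (\ref{grow}), $\zeta_\infty=O(\br X^{2+\kappa})$. By Liouville's theorem, it is a polynomial of degree at most $2$.
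\end{proof}

\subsection{Concluding the proof.}

Apply Lemma \ref{flat} with $\delta=4^{-a}$, where $a$ is a large integer. If $\omega_l\le4^{-a}$, then $\omega_i\le2^{-a}$ for $l\le i\le l+a$, so that $\Omega_{l+a}\le C2^{-a\kappa}\le\eps_0$. From there on, Lemma \ref{improve} gives $\Omega_{i+1}=2^{-\kappa}\Omega_i$. Thus $\omega_i\le C2^{-i\kappa}$ for all $i$, uniformly in $\bar z$. By Campanato's characterization of H\"older spaces, $p$ is $C^{2,\kappa}$ near $0$.

Now compare two points $z,z'$ near $0$ as in Step 2, translating the alternatives within a fixed small distance and leaving the others in place. We find that $\inf_js_j$ changes by at most $C|z-z'|^\kappa\br\tau$. The integrand in (\ref{dens}) is $O(\br\tau^{n-k})$, and changes by at most $C|z-z'|^\kappa\br\tau^{n-k}$. By (\ref{layer}), the right-hand side of (\ref{dens}) is $C^{0,\kappa}$. It is positive, because $\Sigma(z)$ contains $\{|\theta|\le1,\ t\ge C\}$, where the determinant is positive.

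The same is true for producers. The two integrals in (\ref{clear}) are continuous and agree almost everywhere, so they agree everywhere. Theorem \ref{main} is proved.

\end{document}
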